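# ASYMPTOTICS OF EXTRAGRADIENT METHODS FOR GENERALIZED VARIATIONAL INEQUALITY WITHOUT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We describe how extragradient-type methods diverge when a generalized variational inequality in $\mathbb R^n$ has no solution. The mapping is either maximal monotone, or quasimonotone and upper semicontinuous with nonempty compact convex values. We treat unbounded sequences that satisfy the standard extragradient inequality and whose steps are small relative to the largest norm reached. Every such sequence tends to infinity, and each of its limiting directions is a solution at infinity. Whether the direction converges, and to which limit, depends only on the problem. It does converge if the data are definable in an o-minimal structure. For maximal monotone mappings with a convergent direction, we also determine the exact speed of divergence. In particular, for every fixed-point-free semialgebraic nonexpansive map $T$ of $\mathbb R^n$ there are a rational $\theta\in(0,1]$ and a vector $v\ne0$ such that $T^kx/k^\theta\to v$ for all $x$.

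**Key words:** *generalized variational inequality, extragradient method, quasimonotone mapping, cosmic convergence, o-minimal structure*

**Mathematics Subject Classification:** *47H04, 47H05, 47H09, 49J40, 65K15*

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ be a multi-valued mapping from $C$ into $\mathbb R^n$. The generalized variational inequality asks for $x^*\in C$ and $\xi\in F(x^*)$ with

$$\langle \xi,y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

We write $S$ for the set of such points $x^*$.

Fang and He [11] gave an extragradient method that converges to a solution when $S\neq\emptyset$ and $F$ is continuous and pseudomonotone with nonempty compact convex values. Their Theorem 3.2 turns to the case $S=\emptyset$ and asserts that the iterates are then unbounded. That assertion needs a monotonicity assumption (see Example 1 below). It also leaves open what an unbounded run says about the problem. Do the iterates tend to infinity? If so, in which direction, and how fast?

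These questions have been studied mainly for a fixed-point-free nonexpansive map $T$. Pazy [14] proved that $T^kx/k$ converges. A nonzero limit gives both the direction and the speed, and this is the basis of infeasibility detection by first-order methods; see, for example, [1]. A zero limit gives neither. Bauschke, Douglas and Moursi [3] conjectured that $T^kx/\|T^kx\|$ converges nevertheless, a property called cosmic convergence. Ryu [16] found a finite-dimensional counterexample.

Let $C_\infty$ be the recession cone of $C$, and put

$$K:=\{d\in C_\infty:\ \langle\zeta,d\rangle\le0\ \text{ for all } y\in C,\ \zeta\in F(y)\}.\tag{1.2}$$

This closed convex cone is familiar from existence theory [8]. Its unit vectors can be regarded as solutions at infinity.

Throughout Sections 2–4 we assume that $S=\emptyset$, we translate so that $0\in C$, and we assume one of the following conditions.

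**(Q)** $F$ is quasimonotone and upper semicontinuous on $C$, with nonempty compact convex values.

**(M)** $F$ is maximal monotone, and $C$ is the closure of its domain.

Our results concern *admissible* sequences. These are the unbounded sequences that satisfy the standard extragradient inequality and whose steps are small relative to the largest norm reached (Definition 2.2). We prove the following.

1. Every admissible sequence satisfies $\|x_k\|\to\infty$, and all cluster points of $x_k/\|x_k\|$ lie in $K$.
2. The direction $x_k/\|x_k\|$ converges if and only if the direction of a path determined by $C$ and $F$ converges, and then the limits agree. So the limit does not depend on the method, the initial point or the selections from $F$.
3. The direction converges if the data are definable in an o-minimal structure, for instance if they are semialgebraic.
4. Under (M), if the direction converges, $\|x_k\|$ has an explicit asymptotic equivalent.

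In particular, the conjecture of [3] holds for definable maps in $\mathbb R^n$, and semialgebraic maps obey an exact power law.

We now compare these results with earlier work.

- For orbits of nonexpansive maps, the first result is known [15, 16]. There one can use that two orbits never separate, which fails for the methods and mappings considered here.
- Wang, Xiu and Zhang [18] designed a particular method for single-valued problems whose iterates tend to infinity exactly when $S=\emptyset$.
- Ji, Dudík, Schapire and Telgarsky [12] compared the direction of gradient descent in convex risk minimization with that of the norm-constrained minimizers. The idea of the comparison in our second result is theirs. We carry it out without an objective function.
- Bolte, Gaubert and Vigeral [5] used definability to obtain convergence of $T^kx/k$ for Shapley operators. That concerns the linear scale, while our third and fourth results also cover slower divergence.

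To our knowledge, those two results are new even for nonexpansive maps.

Section 2 defines the class of sequences and contains the preliminary lemmas. Section 3 proves the main results. Section 4 applies them to the method of [11], to Korpelevich's method and to nonexpansive iterations. Section 5 gives examples.

## 2 Algorithms

A mapping $F$ is quasimonotone if, for $\xi\in F(x)$ and $\zeta\in F(y)$, the inequality $\langle\xi,y-x\rangle>0$ implies $\langle\zeta,y-x\rangle\ge0$. Monotone and pseudomonotone mappings have this property. We call $F$ continuous if it is upper and lower semicontinuous. We write $\Pi_E$ for the projector onto a closed convex set $E$, and $B_R$ for the closed ball of radius $R$ about $0$.

Our model is Algorithm 2.2 of [11]. Its stopping test is omitted, because it is never met when $S=\emptyset$.

**Algorithm 2.1.** Fix $x_0\in C$, $\sigma>0$, $0<\mu<\min\{1,1/\sigma\}$ and $\gamma\in(0,1)$. For $k=0,1,\dots$ do the following.

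**Step 1.** Pick any $\xi_k\in F(x_k)$ and put $r_k=x_k-\Pi_C(x_k-\mu\xi_k)$.

**Step 2.** Find the largest $\eta_k\in\{1,\gamma,\gamma^2,\dots\}$ for which $y_k=x_k-\eta_kr_k$ and $\zeta_k=\Pi_{F(y_k)}(\xi_k)$ satisfy
$$\langle\xi_k-\zeta_k,r_k\rangle\le\sigma\|r_k\|^2.\tag{2.1}$$

**Step 3.** Put $x_{k+1}=\Pi_C(x_k-t_kg_k)$, where
$$g_k=\eta_k(r_k-\mu\xi_k)+\zeta_k,\qquad b_k=\eta_k\langle r_k,r_k-\mu\xi_k+\zeta_k\rangle,\qquad t_k=b_k/\|g_k\|^2 .$$

For any sequence $\{x_k\}$, write $R_k:=\max_{j\le k}\|x_j\|$.

**Definition 2.2.** An unbounded sequence $\{x_k\}\subset\mathbb R^n$ is *admissible* if there are $y_k\in C$, $\zeta_k\in F(y_k)$ and $t_k\ge0$ such that

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2t_k\langle\zeta_k,y_k-z\rangle,\quad\forall\,z\in C,\tag{2.2}$$

$$\ell_k:=\|x_{k+1}-x_k\|+\|y_k-x_k\|=o(R_k).\tag{2.3}$$

We put $\tau_k:=t_0+\dots+t_{k-1}$.

**Remark 2.3.** Inequality (2.2) is the usual starting point of convergence proofs for extragradient and hybrid proximal methods [10, 13, 17]. For an unbounded sequence, (2.3) holds whenever $\{\ell_k\}$ is bounded. Example 3 shows that (2.3) cannot be dropped.

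For $E\subset C$, the Minty set of $E$ is

$$M(E):=\{z\in E:\ \langle\zeta,y-z\rangle\ge0\ \text{ for all } y\in E,\ \zeta\in F(y)\}.$$

A point $z\in C$ is a *local Minty solution* if $z\in M(C\cap U)$ for some neighborhood $U$ of $z$. Under (Q), parts (i) and (ii) of the next lemma are due to Aussel and Hadjisavvas [2].

**Lemma 2.4.**

(i) *There is no local Minty solution.*

(ii) *$M(E)\ne\emptyset$ for every nonempty compact convex $E\subset C$.*

(iii) *For each $R>0$, the set $M(C\cap B_R)$ is a single point $z_R$, and $\|z_R\|=R$.*

(iv) *As $u\to\infty$,*
$$\varepsilon(u):=\sup\{\operatorname{dist}(z,K)/\|z\|:\ z\in M(E),\ C\cap B_u\subset E\subset C\}\to0 .$$
*In particular, $K\neq\{0\}$.*

*Proof.* (i) Suppose that $z$ is a local Minty solution.

Under (Q), fix $y\in C$. For small $s>0$, every $\xi_s\in F(z+s(y-z))$ satisfies $\langle\xi_s,y-z\rangle\ge0$. Letting $s\downarrow0$ gives $\max_{\xi\in F(z)}\langle\xi,y-z\rangle\ge0$. Since $F(z)$ is compact and convex, the minimax theorem gives one $\xi\in F(z)$ that works for all $y\in C$. Hence $z\in S$.

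Under (M), the point $y=(I+sF)^{-1}z$ tends to $z$ as $s\downarrow0$ [6], and $(z-y)/s\in F(y)$. For small $s$ we get $-\|z-y\|^2/s\ge0$. Hence $y=z$ and $0\in F(z)$.

Both cases contradict $S=\emptyset$.

(ii) For $y\in E$, let $G(y)$ be the closed set of all $z\in E$ with $\langle\zeta,y-z\rangle\ge0$ for every $\zeta\in F(y)$. Suppose that some $z\in\operatorname{conv}\{y^1,\dots,y^m\}$ lies in none of the sets $G(y^i)$. Then there are $\zeta^i\in F(y^i)$ with $\langle\zeta^i,x-y^i\rangle>0$ for all $i$ and all $x\in C$ near $z$. Quasimonotonicity gives $\langle\xi,x-y^i\rangle\ge0$ for every $\xi\in F(x)$. Taking a convex combination gives $\langle\xi,x-z\rangle\ge0$, contrary to (i). The Knaster–Kuratowski–Mazurkiewicz theorem now shows that $M(E)=\bigcap_{y\in E}G(y)$ is nonempty.

(iii) The set is convex and nonempty. By (i), it lies on the sphere of radius $R$. It is therefore a single point.

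(iv) Let $z^j\in M(E_j)$, where $C\cap B_{u_j}\subset E_j\subset C$ and $u_j\to\infty$. By (i), $z^j\neq 0$. For fixed $y\in C$ and $\zeta\in F(y)$, we have $\langle\zeta,y-z^j\rangle\ge0$ for large $j$. A cluster point of $\{z^j\}$ would belong to $M(C)$, so (i) gives $\|z^j\|\to\infty$. Dividing the inequality by $\|z^j\|$ shows that every cluster point of $z^j/\|z^j\|$ lies in $K$. □

**Lemma 2.5.** *Let $\{x_k\}$ satisfy* (2.2), *and let $a\le b$.*

(i) *If $z\in M(E)$ and $y_k\in E$ for $a\le k<b$, then $\|x_b\|^2-\|x_a\|^2\le2\langle x_b-x_a,z\rangle$.*

(ii) *If $d\in K$, then $\langle x_b-x_a,d\rangle\ge0$.*

*Proof.* In (i), inequality (2.2) gives $\|x_b-z\|\le\|x_a-z\|$, and we expand the squares. For (ii), put $z=sd\in C$ in (2.2), divide by $2s$ and let $s\to\infty$. This gives $\langle x_{k+1}-x_k,d\rangle\ge-t_k\langle\zeta_k,d\rangle\ge0$. □

Under (M), define
$$w(s):=(I+sF)^{-1}(0),\qquad\rho(s):=\|w(s)\|,\qquad s>0.$$
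Thus $-w(s)/s\in F(w(s))$, and $\rho(s)>0$ because $F$ has no zero.

**Lemma 2.6.** *Assume* (M). *Then $\rho$ is a continuous nondecreasing map of $(0,\infty)$ onto itself, $\rho(s)/s$ is nonincreasing, and $w(s)=z_{\rho(s)}$. Every sequence satisfying* (2.2) *also satisfies*

$$\|x_{k+1}-w(s)\|^2\le\|x_k-w(s)\|^2+\frac{2t_k}{s}\langle w(s),y_k-w(s)\rangle.\tag{2.4}$$

*Proof.* For $s<s'$, monotonicity and the Cauchy–Schwarz inequality give
$$\big(\rho(s')-\rho(s)\big)\big(\rho(s)/s-\rho(s')/s'\big)\ge0 .$$
This yields the two monotonicity statements, which together imply continuity. Since $0\in C$, we have $\rho(s)\to0$ as $s\downarrow0$. If $\rho$ were bounded, a cluster point of $w(s)$ as $s\to\infty$ would be a zero of $F$.

Finally, for $\zeta\in F(y)$, monotonicity gives
$$\langle\zeta,y-w(s)\rangle\ge s^{-1}\langle w(s),w(s)-y\rangle .$$
The right side is nonnegative if $\|y\|\le\rho(s)$, so $w(s)=z_{\rho(s)}$. Inserting the same inequality in (2.2) gives (2.4). □

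## 3 Main Results

For an admissible sequence and $u\geq0$, put
$$\nu(u):=\min\{k:\|x_k\|\ge u\},\qquad\omega(u):=\max\big(\{\|x_0\|\}\cup\{\ell_k:R_k\le u\}\big).$$
The function $\omega$ is nondecreasing, and $\omega(u)=o(u)$ by (2.3). Moreover,

$$u\le\|x_{\nu(u)}\|\le u+\omega(u),\qquad\|y_k\|\le u+\omega(u)\ \text{ for }k<\nu(u).\tag{3.1}$$

**Theorem 3.1.** *Assume $S=\emptyset$ and either* (Q) *or* (M). *Then every admissible sequence satisfies*
$$\|x_k\|\to\infty,\qquad\|x_k\|/R_k\to1,\qquad\operatorname{dist}(x_k/\|x_k\|,K)\to0 .$$

*Proof.* We split the sequence into boundedly many blocks. On each block, we compare the iterates with a Minty point of a set built from that block.

Write $\Pi=\Pi_K$ and $V(x)=\operatorname{dist}(x,K)^2=\|x\|^2-\|\Pi x\|^2$. Since $\|\Pi x\|^2=\max_{d\in K}(2\langle x,d\rangle-\|d\|^2)$, we have

$$\|\Pi x'\|^2\ge\|\Pi x\|^2+2\langle x'-x,\Pi x\rangle\quad\text{for all }x,x'.\tag{3.2}$$

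By Lemma 2.5(ii), it follows that $\|\Pi x_k\|$ is nondecreasing.

Let $P$ be the orthogonal projector onto the span of $K$. Choose a basis $d_1,\dots,d_p\in K$ of this span, and $c>0$ with $\|Px\|\le c\sum_i|\langle x,d_i\rangle|$ for all $x$. Put $e=c\sum_id_i$. Lemma 2.5(ii) gives

$$\|P(x_b-x_a)\|\le\langle x_b-x_a,e\rangle\quad\text{for }a\le b.\tag{3.3}$$

Fix $\delta\in(0,1)$. Let $N$ be so large that $R:=R_N$ satisfies
$$\sqrt R\le\delta R,\qquad\max\{1,\|e\|\}\,\omega(R)\le\delta R .$$
Define $0=a_0<\dots<a_m=N$ by taking $a_{j+1}$ to be the first index $k\le N$ with $\langle x_k-x_{a_j},e\rangle\ge\delta R$, or $N$ if there is none. On each block, $\langle x_k,e\rangle$ increases by at most $2\delta R$. Its total increase is at most $2\|e\|R$, so $m\le1+2\|e\|/\delta$.

Consider one block, with endpoints $a<b$, and put $\Delta=x_b-x_a$. Let
$$E=\operatorname{conv}\big(\{y_k:a\le k<b\}\cup(C\cap B_{\sqrt R})\big)\subset C\cap B_{2R}.$$
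By Lemma 2.4, there is $z\in M(E)$, and it satisfies $\|z-\Pi z\|\le2R\,\varepsilon(\sqrt R)$.

Write $z=\lambda\bar y+(1-\lambda)x'$, where $\lambda\in[0,1]$, $\|x'\|\le\sqrt R$, and $\bar y$ is a convex combination of the points $y_k$ of the block. By (3.3), each of these points satisfies $\|P(y_k-x_a)\|\le3\delta R$. Hence $\|Pz-\lambda Px_a\|\le4\delta R$. The map $\Pi$ is nonexpansive and positively homogeneous, and $\Pi P=\Pi$. Therefore
$$\|\Pi z-\lambda\Pi x_a\|\le4\delta R .$$
The vector on the left lies in the span of $K$. Using (3.3), $\|\Delta\|\le2R$ and $\langle\Delta,\Pi x_a\rangle\ge0$, we obtain
$$\langle\Delta,z\rangle\le\langle\Delta,\Pi x_a\rangle+4\delta R\langle\Delta,e\rangle+4R^2\varepsilon(\sqrt R).$$
Lemma 2.5(i) and (3.2) now give
$$V(x_b)-V(x_a)\le2\langle\Delta,z\rangle-2\langle\Delta,\Pi x_a\rangle\le8\delta R\langle\Delta,e\rangle+8R^2\varepsilon(\sqrt R).$$

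Summing over the blocks yields
$$V(x_N)\le V(x_0)+16\delta\|e\|R^2+8mR^2\varepsilon(\sqrt R).$$
The bound on $m$ does not depend on $N$. Letting $N\to\infty$ and then $\delta\downarrow0$ shows that $V(x_N)=o(R_N^2)$.

Finally, choose $j\le N$ with $\|x_j\|=R_N$. Then $R_j=R_N$, and $j\to\infty$ as $N\to\infty$. Hence
$$\|x_N\|^2\ge\|\Pi x_N\|^2\ge\|\Pi x_j\|^2=R_N^2-V(x_j)=(1-o(1))R_N^2 .$$
All three assertions follow. □

Next we show that the limiting direction is determined by the path $R\mapsto z_R$ of Lemma 2.4.

**Theorem 3.2.** *Assume $S=\emptyset$ and either* (Q) *or* (M). *Let $\{x_k\}$ be admissible and let $d$ be a unit vector. Then*
$$\lim_{k\to\infty}\frac{x_k}{\|x_k\|}=d\quad\Longleftrightarrow\quad\lim_{R\to\infty}\frac{z_R}{R}=d .$$
*Consequently, if one admissible sequence converges in direction, then all of them do, with the same limit.*

*Proof.* Suppose first that $x_k/\|x_k\|\to d$. By (3.1), $x_{\nu(u)}=ud+o(u)$. Fix $\delta\in(0,1/2)$, and put $a=\nu((1-2\delta)R)$ and $b=\nu((1-\delta)R)$. For large $R$, all $y_k$ with $k<b$ lie in $B_R$. Lemma 2.5(i) gives
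$$(2\delta-3\delta^2)R^2\le2\delta R\langle d,z_R\rangle+o(R^2).$$
Thus $\liminf\langle d,z_R/R\rangle\ge1-3\delta/2$. Since $\delta$ is arbitrary and $\|z_R\|=R$, we get $z_R/R\to d$.

Conversely, suppose that $z_R/R\to d$. Then $d\in K$ by Lemma 2.4(iv). Put

$$\Omega(R):=\max\Big\{\omega(R),\ \sup_{0<u\le2R}\|z_u-ud\|\Big\}=o(R).\tag{3.4}$$

Let $N$ be large. Write $R=R_N$, $\Omega=\Omega(R)$ and $h=\sqrt{\Omega R}$, so that $0<\Omega\le h\le R$. Put $m=\lfloor R/h\rfloor$ and $a_j=\nu(jh)$ for $0\le j\le m$. Then $a_0=0$ and $a_m\le N$.

Fix $j<m$, and put $u=(j+2)h\le2R$ and $\Delta_j=x_{a_{j+1}}-x_{a_j}$. By (3.1), $\|\Delta_j\|\le2u$, and $y_k\in B_u$ for $k<a_{j+1}$. Lemma 2.5(i) with $z=z_u$ gives
$$(j+1)^2h^2-(jh+\Omega)^2\le2u\langle\Delta_j,d\rangle+4u\Omega .$$
The left side is at least $(2j+1)h(h-\Omega)$. Hence
$$\langle\Delta_j,d\rangle\ge h-\frac{3h}{2(j+2)}-3\Omega .$$

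Sum over $j$, using $mh\ge R-h$, $m\Omega\le h$ and $\|x_0\|\le h$. Together with Lemma 2.5(ii), this gives
$$\langle x_N,d\rangle\ge\langle x_{a_m},d\rangle\ge R-5h-\tfrac32h\ln(1+R/h).$$
Since $\|x_N\|\le R$, we conclude that

$$\Big\|\frac{x_N}{R_N}-d\Big\|^2\le\beta_N\Big(10+3\ln\big(1+\beta_N^{-1}\big)\Big),\qquad\beta_N:=\sqrt{\Omega(R_N)/R_N}.\tag{3.5}$$

The right side tends to zero. □

Multiplying $F$ by a positive continuous function preserves (Q), so no formula for the speed should be expected from the path $z_R$ alone. Under (M) there is a formula. For $R>0$, put

$$\psi(R):=\min\{s:\rho(s)=R\},\qquad\Phi(R):=\int_0^R\frac{\psi(u)}{u}\,du .$$

By Lemma 2.6, $\psi(u)/u$ is positive and nondecreasing. So $\Phi$ is a convex increasing bijection of $[0,\infty)$, and

$$\Phi(cR)\ge c\,\Phi(R)\quad\text{for }c\ge1.\tag{3.6}$$

**Theorem 3.3.** *Assume $S=\emptyset$ and* (M), *and suppose that $z_R/R\to d$. Then every admissible sequence satisfies $\tau_k\to\infty$ and*
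$$\frac{x_k}{\Phi^{-1}(\tau_k)}\to d .$$

*Proof.* By (3.5) and (2.3), both $x_k$ and $y_k$ equal $R_kd+o(R_k)$. It remains to compare $R_k$ with $\Phi^{-1}(\tau_k)$. We apply (2.4) at two points of the path, one just ahead of the iterates and one just behind them.

Fix $\alpha\in(0,1/2)$, and put $\delta=\alpha^2$ and $q=1+\delta$. For large $u$, let $a=\nu(u)$ and $b=\nu(qu)$. Then
$$x_a=ud+o(u),\qquad x_b=qud+o(u),\qquad u\le R_k<qu\ \text{ for }a\le k<b .$$
For $s=\psi((1\pm\alpha)u)$, Lemma 2.6 gives $w:=w(s)=(1\pm\alpha)ud+o(u)$. Summing (2.4), we get

$$\|x_b-w\|^2-\|x_a-w\|^2\le\frac2s\sum_{k=a}^{b-1}t_k\langle w,y_k-w\rangle.\tag{3.7}$$

With the plus sign, the left side of (3.7) is $(-2\alpha\delta+\delta^2+o(1))u^2$. Each inner product on the right is at most $(-(1+\alpha)(\alpha-\delta)+o(1))u^2$. For large $u$, the left side is therefore at least $-2\alpha\delta u^2$, and each inner product is at most $-(\alpha-\delta)u^2$.

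With the minus sign, the left side is $(2\alpha\delta+\delta^2+o(1))u^2$. Each inner product is at most $((1-\alpha)(\alpha+\delta)+o(1))u^2$. For large $u$, the left side is therefore at least $2\alpha\delta u^2$, and each inner product is at most $(\alpha+\delta)u^2$.

Hence, for all large $u$,

$$\frac{\delta\,\psi((1-\alpha)u)}{1+\alpha}\le\tau_{\nu(qu)}-\tau_{\nu(u)}\le\frac{\delta\,\psi((1+\alpha)u)}{1-\alpha}.\tag{3.8}$$

Since $\psi(u)/u$ is nondecreasing, every $u'>0$ satisfies
$$\Phi(u')-\Phi(u'/q)\le\delta\,\psi(u')\le\Phi(qu')-\Phi(u').$$
Insert these bounds in (3.8) and sum over $u=q^j$. The sums telescope, and as $J\to\infty$ we obtain
$$\frac{\Phi((1-\alpha)q^{J-1})}{1+\alpha}-O(1)\le\tau_{\nu(q^J)}\le\frac{\Phi((1+\alpha)q^J)}{1-\alpha}+O(1).$$
If $q^J\le R_k<q^{J+1}$, then $\nu(q^J)\le k<\nu(q^{J+1})$. Therefore
$$\frac{\Phi((1-\alpha)q^{-2}R_k)}{1+\alpha}-O(1)\le\tau_k\le\frac{\Phi((1+\alpha)qR_k)}{1-\alpha}+O(1).$$

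Given $c>1$, take $\alpha$ small and use (3.6). This gives $\Phi(R_k/c)\le\tau_k\le\Phi(cR_k)$ for all large $k$. Thus $\tau_k\to\infty$ and $R_k/\Phi^{-1}(\tau_k)\to1$. □

Below, *definable* means definable in a fixed o-minimal expansion of the real field. Semialgebraic sets are definable, and so are sets described by polynomials and the exponential function in a suitable structure. We use three standard facts [9].

- A set given by a first-order formula over definable sets is definable.
- A bounded definable function on $(0,\infty)$ has a limit at infinity.
- A semialgebraic function on $(0,\infty)$ is either eventually zero or asymptotic to $cs^\theta$, with $c\ne0$ and $\theta$ rational.

**Theorem 3.4.** *Assume $S=\emptyset$ and either* (Q) *or* (M). *Suppose that $C$ and the graph of $F$ are definable.*

(i) *There is a unit vector $d\in K$ such that $x_k/\|x_k\|\to d$ for every admissible sequence.*

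(ii) *If the data are semialgebraic, there is $\kappa>0$ such that every admissible sequence with bounded $\{\ell_k\}$ satisfies*
$$\big\|x_k/\|x_k\|-d\big\|=O(\|x_k\|^{-\kappa}).$$

(iii) *Under* (M), *there is $\theta\in[0,1]$ such that every admissible sequence satisfies*
$$x_k=\theta^{-\theta}\,w(\tau_k)+o(\|w(\tau_k)\|),$$
*with the convention $0^0=1$. If the data are semialgebraic, then $\theta$ is positive and rational, and there is $v\ne0$ such that $x_k/\tau_k^\theta\to v$ for every admissible sequence.*

*Proof.* (i) The map $R\mapsto z_R/R$ is definable and takes values in the unit sphere. It therefore has a limit $d$, which lies in $K$ by Lemma 2.4(iv). Apply Theorem 3.2.

(ii) We have $\|z_R/R-d\|=O(R^{-\kappa'})$ for some $\kappa'\in(0,1]$. If $\{\ell_k\}$ is bounded, then (3.4) gives $\Omega(R)=O(R^{1-\kappa'})$. By (3.5), $\|x_k/R_k-d\|=O(R_k^{-\kappa'/5})$. The assertion follows because $\|x_k/\|x_k\|-d\|\le2\|x_k/R_k-d\|$ and $R_k\geq\|x_k\|$.

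(iii) For $c\ge1$, the function $s\mapsto\rho(cs)/\rho(s)$ is definable, and by Lemma 2.6 it takes values in $[1,c]$. Its limit at infinity is multiplicative and nondecreasing in $c$. So this limit equals $c^\theta$ for some $\theta\in[0,1]$; that is, $\rho$ is regularly varying of index $\theta$.

Since $w(s)/\rho(s)\to d$, Theorem 3.3 reduces the claim to
$$R:=\Phi^{-1}(\tau)\sim\theta^{-\theta}\rho(\tau)\quad\text{as }\tau\to\infty .$$

Suppose that $\theta>0$. The inverse function $\psi$ is regularly varying of index $1/\theta$ [4, Theorem 1.5.12]. Hence
$$\frac{\Phi(R)}{\psi(R)}=\int_0^1\frac{\psi(uR)}{u\,\psi(R)}\,du\to\int_0^1u^{1/\theta-1}\,du=\theta$$
by dominated convergence, since the integrand is at most $1$. Thus $\psi(R)\sim\tau/\theta$, and $R=\rho(\psi(R))\sim\theta^{-\theta}\rho(\tau)$.

Suppose that $\theta=0$. For each $c>1$ we have $\psi(R/c)\ln c\le\Phi(R)\le\psi(R)$. Hence
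$$\rho(\tau)\le R\le c\,\rho(\tau/\ln c)\sim c\,\rho(\tau),$$
and we let $c\downarrow1$.

In the semialgebraic case, $\rho(s)\sim c_0s^\theta$ with $c_0>0$ and $\theta$ rational. Since $\rho$ is unbounded, $\theta>0$. Take $v=c_0\theta^{-\theta}d$. □

## 4 Algorithmic Framework

To apply Section 3 to a method, one has to verify (2.2), unboundedness and (2.3). We do this for three methods. We say that $F$ has *sublinear growth* if $\sup_{\xi\in F(x)}\|\xi\|=o(\|x\|)$ as $\|x\|\to\infty$ in $C$.

**Theorem 4.1.** *Let $F$ be continuous and quasimonotone with nonempty compact convex values, and let $S=\emptyset$. Then every sequence generated by Algorithm 2.1 is unbounded. If $F$ has sublinear growth, the sequence is admissible.*

*Proof.* The first part follows the computations of [11]. Since $S=\emptyset$, we have $r_k\ne0$. Step 2 terminates by lower semicontinuity [11, Proposition 2.5].

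The projection inequality reads
$$\langle r_k-\mu\xi_k,x_k-r_k-z\rangle\ge0,\quad\forall\,z\in C .$$
With $z=x_k$, it gives $\mu\langle\xi_k,r_k\rangle\ge\|r_k\|^2$. Together with (2.1) and $\mu<1$, this yields

$$b_k\ge(\mu^{-1}-\sigma)\eta_k\|r_k\|^2>0.\tag{4.1}$$

For general $z\in C$, the projection inequality gives

$$\langle g_k,x_k-z\rangle\ge b_k+\langle\zeta_k,y_k-z\rangle.\tag{4.2}$$

Taking $z=y_k$ in (4.2) shows that $g_k\ne0$ and $t_k\|g_k\|\le\eta_k\|r_k\|$. Hence

$$\ell_k\le2\eta_k\|r_k\|\le2\mu\|\xi_k\|.\tag{4.3}$$

Since $\Pi_C$ is nonexpansive, (4.2) also gives

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2t_k\langle\zeta_k,y_k-z\rangle-b_k^2/\|g_k\|^2,\tag{4.4}$$

which implies (2.2).

Suppose that $\{x_k\}$ is bounded. Then $\xi_k$, $r_k$, $y_k$, $\zeta_k$ and $g_k$ are bounded too. Choose $R$ with $y_k\in B_R$ for all $k$, and put $z=z_R$ in (4.4). By (4.1), we get $\eta_k\|r_k\|^2\to0$.

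Along a subsequence, $x_k\to\bar x$, $\xi_k\to\bar\xi\in F(\bar x)$ and $r_k\to\bar r=\bar x-\Pi_C(\bar x-\mu\bar\xi)$. We have $\bar r\neq0$ because $S=\emptyset$, so $\eta_k\to0$ along this subsequence. The last rejected trial points $y_k'=x_k-\gamma^{-1}\eta_kr_k$ then tend to $\bar x$. Lower semicontinuity gives $\operatorname{dist}(\xi_k,F(y_k'))\to0$. On the other hand, the failure of (2.1) at $y_k'$ gives $\operatorname{dist}(\xi_k,F(y_k'))>\sigma\|r_k\|$. This is a contradiction.

Finally, under sublinear growth, (4.3) implies (2.3). □

**Remark 4.2.** Sublinear growth can always be arranged by running the algorithm on
$$\widetilde F(x)=F(x)\big/\big(1+\max_{\xi\in F(x)}\|\xi\|\big).$$
This mapping is bounded, continuous and quasimonotone, and it is definable if $F$ is. It has the same $S$, $K$ and $z_R$ as $F$. For the unscaled algorithm with faster growth, we have proved only unboundedness.

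Korpelevich's method [13], for a single-valued $L$-Lipschitz mapping $F$, is

$$y_k=\Pi_C(x_k-\eta F(x_k)),\qquad x_{k+1}=\Pi_C(x_k-\eta F(y_k)),\tag{4.5}$$

with $x_0\in C$ and $0<\eta<1/L$. We write $N_C$ for the normal cone mapping of $C$.

**Theorem 4.3.** *Let $F$ be single-valued and $L$-Lipschitz on $C$, and let $S=\emptyset$. The sequence* (4.5) *is admissible, with $t_k=\eta$, in each of the following cases:*

(i) *$F$ is quasimonotone and has sublinear growth;*

(ii) *$F$ is monotone.*

*In case* (ii), *it is also admissible for the mapping $F+N_C$, which satisfies* (M).

*Proof.* The standard estimate [10, Section 12.1] states that, for all $z\in C$,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\eta\langle F(y_k),y_k-z\rangle-(1-\eta^2L^2)\|x_k-y_k\|^2 .$$
Its derivation uses only the projection inequality and Lipschitz continuity. If $\{x_k\}$ were bounded, taking $z=z_R$ with $R$ large would give $x_k-y_k\to0$. Every cluster point would then lie in $S$. So the sequence is unbounded.

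Since $\|x_{k+1}-y_k\|\le\|x_k-y_k\|$, we have
$$\ell_k\le3\|x_k-y_k\|\le3\eta\operatorname{dist}\big(0,F(x_k)+N_C(x_k)\big)\le3\eta\|F(x_k)\| .$$
This proves (2.3) in case (i).

In case (ii), Cai, Oikonomou and Zheng [7] proved that $\operatorname{dist}(0,F(x_k)+N_C(x_k))$ is nonincreasing along (4.5). Their result applies although $S=\emptyset$. Indeed, any finite part of the run is also a run on $C\cap B_R$ for large $R$, with the same normal cones, and that problem has a solution. So $\{\ell_k\}$ is bounded. Finally, $F+N_C$ is maximal monotone with domain $C$ and has no zero, and $F(y_k)\in(F+N_C)(y_k)$. □

**Theorem 4.4.** *Let $D\subset\mathbb R^n$ be nonempty, closed and convex. Let $T:D\to D$ be nonexpansive in the Euclidean norm and have no fixed point.*

(i) *If the graph of $T$ is definable, there is a unit vector $d$ such that $T^kx/\|T^kx\|\to d$ for all $x\in D$.*

(ii) *If the graph of $T$ is semialgebraic, there are a rational $\theta\in(0,1]$ and a vector $v\ne0$ such that $T^kx/k^\theta\to v$ for all $x\in D$.*

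*Proof.* Replacing $T$ by $T\circ\Pi_D$, we may assume $D=\mathbb R^n$. By Minty's theorem [6], $(I+T)/2=(I+F)^{-1}$ for a maximal monotone mapping $F$. Its graph is definable, or semialgebraic, whenever that of $T$ is. Let $C$ be the closure of the domain of $F$. The conclusions are invariant under translation, so we may assume $0\in C$.

If $x^*$ solved (1.1), monotonicity would give $\langle\zeta,y-x^*\rangle\ge0$ on the whole graph of $F$. By maximality, $0\in F(x^*)$, that is, $Tx^*=x^*$. Hence $S=\emptyset$.

Put $x_k=T^kx$, $y_k=(x_k+x_{k+1})/2$ and $\zeta_k=x_k-y_k\in F(y_k)$. Then (2.2) holds with equality for $t_k=2$. The sequence $\{\ell_k\}$ is nonincreasing because $T$ is nonexpansive.

If $\{x_k\}$ were bounded, we could choose $s$ with $\rho(s)\ge1+\sup_k\|y_k\|$. By (2.4), $\|x_k-w(s)\|^2$ would then decrease by at least $4\rho(s)/s$ at every step, which is impossible. Thus $\{x_k\}$ is admissible, and Theorem 3.4 applies with $\tau_k=2k$. □

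**Remark 4.5.** Part (ii) covers every fixed-point-free Douglas–Rachford operator built from semialgebraic maximal monotone mappings, including those of semidefinite programs. It does not require Pazy's limit to be nonzero. Part (i) covers gradient descent with a fixed step in $(0,2/L]$ for every definable convex function on $\mathbb R^n$ that has an $L$-Lipschitz gradient and no minimizer.

Definability cannot be omitted, by Ryu's example [16]. Theorem 3.2 adds that, for the monotone mapping associated with that example, no admissible sequence converges in direction.

## 5 Examples

**Example 1.** Theorem 3.2 of [11] assumes only that $F$ is continuous with nonempty compact convex values and that $S=\emptyset$. These assumptions do not imply unboundedness.

Let $C=\mathbb R^2$, identified with the complex plane. Take $F=e^\varphi$, where $\varphi$ is a bounded continuous complex function chosen so that
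$$\mu F(0,0)=(-1,-1),\quad\mu F(1,1)=(-2,0),\quad\mu F(1,0)=(1,1),\quad\mu F(0,-1)=(2,0).$$
Since $F$ has no zero, $S=\emptyset$.

Start Algorithm 2.1 at $x_0=(0,0)$. The left side of (2.1) vanishes at the first trial point, so $\eta_0=1$, $y_0=(1,1)$, $t_0=\mu/2$ and $x_1=(1,0)$. In the same way, $y_1=(0,-1)$ and $x_2=(0,0)$. The sequence is periodic.

The proof in [11] applies a convergence theorem to a truncated problem, and that theorem needs a Minty solution there. In Theorem 4.1, this is supplied by quasimonotonicity.

**Example 2.** Every rational exponent $\theta\in(0,1]$ occurs in Theorem 3.4(iii). For rational $p>0$, let $F(x)=-x^{-p}$ on $(0,\infty)$. Then $w(s)=s^\theta$ with $\theta=1/(1+p)$, and every admissible sequence satisfies $x_k\sim(\tau_k/\theta)^\theta$. The constant mapping $F=-1$ on $\mathbb R$ gives $\theta=1$.

The value $\theta=0$ occurs for definable data that are not semialgebraic. For $F(x)=-e^{-x}$ on $\mathbb R$, we have $w(s)\sim\ln s$, and hence $x_k\sim\ln\tau_k$.

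**Example 3.** Condition (2.3) is needed in Theorem 3.1, even for affine monotone mappings. On $C=\mathbb R^3$, let $F(u_1,u_2,u_3)=(u_2,-u_1,-1)$. Then $S=\emptyset$, and $K$ is the ray generated by $(0,0,1)$. Put
$$x_k=(k^2,0,k),\qquad t_k=1,\qquad y_k=(0,-2k-1,h_k).$$
Then $x_{k+1}=x_k-F(y_k)$, and (2.2) reduces to $\|x_{k+1}\|^2\le\|x_k\|^2+2h_k$. This holds if $h_k$ is large enough. However, $x_k/\|x_k\|\to(1,0,0)\notin K$.
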